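# A Short Proof of Privacy for Two-Server Byzantine-Robust Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Karimireddy and Jaggi gave a protocol in which two non-colluding servers run a distance-based robust aggregation rule on secret-shared model updates. Their main result is that the first server learns only the aggregate and the second only the pairwise distances. We derive both statements from one double integral, evaluated by two substitutions. The argument needs no simulator, no induction over messages and no algebraic property of the multiplication triples. It holds for every joint distribution of the updates.

## 1 Introduction

Collaborative training asks two things of an aggregator. It should not see the individual updates [4], and it should discard those sent by malicious workers [3]. He, Karimireddy and Jaggi [10] meet both demands with two servers. The server **S2** obtains the distances between updates and chooses weights, and the server **S1** obtains the weighted sum. Their main result [10, Theorems 1 and 2] says that neither server learns anything further.

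The proof in [10] lists what a server observes and shortens the list in stages, each justified by its own independence claims. This is delicate, because the shares of a multiplication triple satisfy a nonlinear relation. The simplest alternative we know is the standard simulation argument for Beaver's protocol [2] (see [7, 12]). It follows the execution in time, checking that each new opening is uniform given everything seen so far. Here that check must be carried across the point where **S2** reconstructs the distances and feeds a function of them back into the computation.

In this paper, we ignore the order of the execution. We put all opened values in one vector and all dealt shares in another, and we treat the openings *first*, although the triples were dealt before them. The openings form a single one-time pad. Given the data and the openings, a server's dealt shares form a second one. The triple relation and the aggregation rule affect only the plaintexts under these pads, so we never need to examine them.

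**Main contributions.** We give a proof of the two privacy theorems of [10] which is

- **Short:** one displayed identity, equation (3), handles both servers and both phases of the protocol.
- **Elementary:** the only property of the arithmetic that it uses is that $\xi\mapsto t-\xi$ preserves the uniform distribution.
- **At full strength:** it covers every rule and every prior, for finite and for real-valued shares. It concerns all updates jointly rather than one at a time.

The one-time pad [13] and the masking of operands [2] are classical, and we claim no new cryptographic principle. The simplification lies in applying them to the whole execution at once.

## 2 Problem setup and privacy

**Arithmetic.** Scalars lie in a set $G$ of one of two kinds.

- In the *finite model*, $G$ is a finite commutative ring, such as $\mathbb Z_q$.
- In the *real model* of [10, Appendix B.2], $G=(-B,B]$, and sums and products are reduced modulo $2B$.

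"Uniform" refers to normalized counting or Lebesgue measure. In both models, $\xi\mapsto t-\xi$ preserves the uniform measure on $G^N$ for every fixed $t\in G^N$. Vectors are multiplied coordinatewise. All sets and maps are measurable, and identities between conditional probabilities hold almost surely.

**Updates and aggregation rule.** Worker $i\in\{1,\dots,n\}$ holds $x_i\in G^d$. The law of $x=(x_1,\dots,x_n)$ is arbitrary, so updates may be correlated or adversarial. Put

$$
D=\{\|x_i-x_j\|^2\}_{i<j},\qquad p=\mathrm{Aggr}(D)\in G^n,\qquad z=\sum_{i=1}^n p_ix_i .
$$

The rule $\mathrm{Aggr}$ is any function, for example Multi-Krum [3] or the constant $(1,\dots,1)$.

**Additive secret sharing.** To share a value $s$, its holder draws a fresh uniform $\xi$ and gives $s^{(1)}=\xi$ to **S1** and $s^{(2)}=s-\xi$ to **S2**. A *fresh* draw is independent of $x$ and of all other draws. Shares of sums and differences are formed locally.

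**Beaver's triples.** A triple consists of fresh uniform masks $a,b\in G^d$ and their product $c=ab$. All three are shared in advance, and each triple is used once.

**Security model.** The servers follow the protocol, use secure channels and do not pool their observations. A view $V$ *reveals only* $L$ if

$$
\mathbb P(x\in A\mid V)=\mathbb P(x\in A\mid L)\quad\text{for every set }A.
$$

Workers who form their shares dishonestly or collude with a server are treated in Appendix B.1.

## 3 The two-server protocol

We recall Algorithm 2 of [10]. To multiply shared vectors $u$ and $v$, server $k$ sends $u^{(k)}-a^{(k)}$ and $v^{(k)}-b^{(k)}$ to the other server. Both then know the *openings* $e=u-a$ and $f=v-b$. Server $k$ takes

$$
c^{(k)}+e\,b^{(k)}+f\,a^{(k)}+\mathbf 1_{\{k=1\}}\,ef \tag{1}
$$

as its share of the product. A round has three steps.

- **WorkerSecretSharing:** Worker $i$ shares $x_i$.
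- **RobustWeightSelection:** For each $i<j$, the servers multiply $u=x_i-x_j$ by $v=x_i-x_j$. Server $k$ adds up the coordinates of (1) to get $D_{ij}^{(k)}$. Then **S1** sends $D^{(1)}$ to **S2**, which applies the rule to $D^{(1)}+D^{(2)}$ and shares the resulting weights.
- **AggregationAndUpdate:** For each $i$, the servers multiply $u=(p_i,\dots,p_i)$ by $v=x_i$. Server $k$ adds up its $n$ product shares to get $z^{(k)}$. Then **S2** sends $z^{(2)}$ to **S1**, which releases $z^{(1)}+z^{(2)}$ to the workers.

We index all $\binom n2+n$ multiplications by $g$. Multiplication $g$ has operands $u_g,v_g$ and triple $(a_g,b_g,c_g)$.

## 4 Theoretical guarantees

### 4.1 Exactness

**Lemma 1 (Exactness).** *In the finite model, **S2** reconstructs $D$ and shares $p$, and **S1** reconstructs $z$.*

*Proof.* The two values of (1) add up to $ab+eb+fa+ef=(e+a)(f+b)=uv$. Apply this to the distances and then to the products $p_ix_i$. ∎

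The privacy theorems of [10] are stated with the exact values $D$, $p$ and $z$, and we state them in the same way in both models. Their proof does not use Lemma 1, which serves only to connect them with the actual transcript.

### 4.2 Privacy

Collect the quantities of the round into four vectors:

- $m$ lists all masks $a_g,b_g$.
- $w(x)$ lists all operands $u_g,v_g$. It depends only on $x$, because $p$ does.
- $y(x,m)$ lists all values that are dealt as shares, namely $x_i$, $p_i$, $a_g$, $b_g$ and $c_g$.
- $r$ lists the uniform draws used to share them.

The pair $(m,r)$ is uniform and independent of $x$. The openings, together with the shares dealt to **S1** or to **S2**, are

$$
T_1=\big(w(x)-m,\ r\big),\qquad T_2=\big(w(x)-m,\ y(x,m)-r\big). \tag{2}
$$

**Lemma 2 (Two pads).** *For any maps $w$ and $y$, each $T_k$ in (2) is independent of $x$. Hence, for every function $L$ of $x$, the pair $(T_k,L)$ reveals only $L$.*

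*Proof.* Fix $x$ and a bounded function $\varphi$. Substitute $s=y(x,m)-r$ in the inner integral and then $t=w(x)-m$ in the outer one:

$$
\iint\varphi\big(w(x)-m,\ y(x,m)-r\big)\,dr\,dm
=\iint\varphi\big(w(x)-m,\ s\big)\,ds\,dm
=\iint\varphi(t,s)\,ds\,dt. \tag{3}
$$

The first expression is $\mathbb E[\varphi(T_2)\mid x]$, the second is $\mathbb E[\varphi(T_1)\mid x]$, and the third does not involve $x$. This proves independence.

It follows that $\mathbf 1_{\{x\in A\}}$ and $\mathbb P(x\in A\mid L)$ have the same integral over each event $\{T_k\in E,\ L\in F\}$, namely $\mathbb P(T_k\in E)\,\mathbb P(x\in A,\ L\in F)$. These events form a $\pi$-system generating $\sigma(T_k,L)$, which gives the second claim. ∎

Each view below consists of such a pair $(T_k,L)$ and values computed from it. Appendix A records this check, which is all that remains of the proof.

**Theorem 1 (Privacy for S1).** *In either model, let*

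$$
V_1=\Big(\{x_i^{(1)},p_i^{(1)}\}_i,\ \{a_g^{(1)},b_g^{(1)},c_g^{(1)},\,u_g-a_g,\,v_g-b_g\}_g,\ D^{(1)},\ z\Big).
$$

*Then $\mathbb P(x\in A\mid V_1)=\mathbb P(x\in A\mid z)$ for every set $A$.*

**Theorem 2 (Privacy for S2).** *In either model, let*

$$
V_2=\Big(\{x_i^{(2)},p_i^{(2)}\}_i,\ \{a_g^{(2)},b_g^{(2)},c_g^{(2)},\,u_g-a_g,\,v_g-b_g\}_g,\ D^{(2)},\ p,\ D\Big).
$$

*Then $\mathbb P(x\in A\mid V_2)=\mathbb P(x\in A\mid D)$ for every set $A$.*

Theorems 1 and 2 of [10] are the case in which $A$ prescribes the value of one update $x_i$. Their printed statements list $p_i-b_g$ as the second opening of the product $p_ix_i$, whereas the protocol opens $x_i-b_g$. The two readings differ only in the map $w$, so our proof covers both.

In the finite model, these lists account for everything a server sees.

**Corollary 3 (Complete transcripts).** *In the finite model, both theorems remain true when $V_k$ is replaced by everything that server $k$ draws, receives or computes.*

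The corollary does not extend to the real model. There, formula (1) need not produce shares of the product, so the exact values in the statements of [10] are an idealization. Appendix B.2 gives a counterexample.

## 5 Literature review

**Masked computation.** Perfect secrecy of the one-time pad was proved by Shannon [13], and multiplication through masked operands is due to Beaver [2]. Boyle, Gilboa and Ishai [5] develop the view that the public values of such a protocol are the true wire values shifted by random masks. This is the closest idea to ours, and the first coordinate of (2) is an instance of it.

**Proofs of privacy.** Simulation-based treatments of computation with precomputed triples can be found in [7, 12]. Butler, Aspinall and Gascón [6] verify one secure multiplication formally, using the invariance of the uniform distribution under bijections and a chain of intermediate programs. Input independence serves as the privacy criterion in [1, 9]. We use the same invariance and the same kind of criterion, but the closed form (2) removes the intermediate steps.

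**Private and robust aggregation.** So, Güler and Avestimehr [14] combine secret sharing with distance-based selection using one server. Beaver-type multiplication also underlies the robust schemes of Gu, Li and Xiong [8] and of Xia et al. [15]. All three work over finite fields. Jaramillo-Velez et al. [11] obtain perfectly private aggregation of real vectors by working on the torus.

## 6 Conclusion

Apart from its intended output, each server in the protocol of [10] holds two padded vectors: the openings and its dealt shares. One change of variables shows that this pair is independent of the updates. Both privacy theorems follow, for any aggregation rule and any distribution of the data.

# Appendix

## A Proofs

*Proof of Theorems 1 and 2.* Up to the order of entries, $V_1=(T_1,D^{(1)},z)$ and $V_2=(T_2,D^{(2)},p,D)$. By (1), $D^{(k)}$ is a function of $T_k$, and $p$ is a function of $D$. Conditioning on $V_1$ is therefore conditioning on $(T_1,z)$, and conditioning on $V_2$ is conditioning on $(T_2,D)$. Apply Lemma 2 with $L=z$ and with $L=D$. ∎

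*Proof of Corollary 3.* By Lemma 1, the transcript of server $k$ determines $V_k$. Conversely, each received message not listed in $V_k$ is the other server's share of an opening, of $z$ (for $k=1$), or of $D$ (for $k=2$). It equals that listed value minus the server's own share, which can be computed from $T_k$. The only draw made by a server is $p^{(1)}=p-p^{(2)}$, made by **S2**. So $V_k$ also determines the transcript. ∎

## B Notes on security

Neither note is needed for the proofs above.

### B.1 Byzantine and colluding workers

Let the workers in a set $C$ send arbitrary pairs of shares, and define $x_i$ for $i\in C$ as the sum of the pair. Let $K$ consist of these shares and any side information, such as the coalition's data or the public aggregate. Assume that $(x,K)$ is independent of the masks and the honest sharing draws of the current round. In particular, the coalition submits its shares before it sees any honest share.

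Delete the entries $x_i$, $i\in C$, from $y$, and the matching entries from $r$. The proof of Lemma 2 applies with $(x,K)$ in place of $x$ and $(L,K)$ in place of $L$. As in Appendix A, we obtain

$$
\mathbb P(x\in A\mid V_1,K)=\mathbb P(x\in A\mid z,K),\qquad
\mathbb P(x\in A\mid V_2,K)=\mathbb P(x\in A\mid D,K).
$$

### B.2 Multiplication of real-valued shares

Multiplication modulo $2B$ is not distributive. We show that this breaks both Lemma 1 and Corollary 3 in the real model.

Take $B=\frac12$, $n=2$ and $d=1$. Let $x_2=0$, and let $x_1=\pm\frac14$ with equal probability. Then $D=\frac1{16}$ carries no information about $x_1$. Regard all scalars as real numbers in $(-\frac12,\frac12]$. Two shares add up to their secret plus an integer, so summing (1) gives

$$
D^{(1)}+D^{(2)}\in(e+a)(f+b)+\Lambda,\qquad \Lambda=\mathbb Z+e\mathbb Z+f\mathbb Z.
$$

The pair $(e,f)$ is uniform and independent of $x_1$, so the event $\{e<-\frac14,\ |f|<\frac14\}$ has probability $\frac18$. On this event $f+b=x_1$, and there are two cases.

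- If $x_1=-\frac14$, then $e+a=-\frac14$, and the reconstructed value lies in $\frac1{16}+\Lambda$.
- If $x_1=\frac14$, then $e+a=-\frac34$, and the reconstructed value lies in $-\frac3{16}+\Lambda$.

Almost surely $\frac14\notin\Lambda$, since the exceptional pairs $(e,f)$ lie on countably many lines. The two cosets are then disjoint, so the distance is wrong in the second case. Moreover, **S2** knows $e$, $f$ and the reconstructed value, and so it determines $x_1$ on an event of probability $\frac18$.
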